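# THE SHARP SUPERLINEAR ORDER OF THE CONTROL ERROR IN GALERKIN REDUCTION OF FULLY OBSERVED HEAT CONTROL PROBLEMS WITH ONE INPUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the error of a reduced order optimal control must be when the state and adjoint residuals have size $R$. The usual online-efficient bounds are linear in $R$. We treat time-continuous, symmetric parabolic problems with one scalar control, optional box constraints, and tracking on the whole domain. If the optimal control is nonzero at the initial time, we prove that the error is $\mathcal O(R^{\gamma-\eta})$ for every $\eta>0$, uniformly over all Galerkin spaces, with an explicit $\gamma\ge 4/3$. For a heater in a particular box we construct data and spaces for which $\gamma$ cannot be increased. Without constraints, this sharp order is $8/5$ in one space dimension, $4/3$ in three, and an explicit function of the time horizon in two. An initial arc on which a constraint is strictly active can raise it. With two controls, or with observation on a subdomain, no order above one holds in general.

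## INTRODUCTION

Optimal control problems for parabolic equations are often solved in a low-dimensional Galerkin space, and the result is then certified by the dual norms of the state and adjoint residuals. The certificate decides when the space is large enough. It therefore matters whether the certificate and the error are of the same order.

Kärcher and Grepl [8] derived a rigorous, online-efficient certificate for controls that are scalar functions of time. Their control bound is linear in the residuals. In their experiments the control error decays superlinearly relative to the state and adjoint errors, and faster still under control constraints, so that the effectivities grow to between $10^3$ and $10^5$. This raises the question of the largest power of the residuals that still bounds the control error.

In this paper we answer the question for one control, a symmetric operator, and observation on the whole domain. We work in continuous time and measure errors against the exact solution. Let $T$ be the horizon, let $t_1<T$ be the length of the initial strictly active arc (zero without constraints), and let $\rho$ be the asymptotic density of the eigenvalues. If the optimal control does not vanish at $t=0$, then every power below
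$$
\gamma=1+\min\Big\{\frac{1+2s}{2+2s},\ \frac2\pi\arcsin\frac{\tanh (T/2\rho)}{\tanh((2T-t_1)/2\rho)}\Big\}
$$
is admissible for all Galerkin spaces (Theorem 2.3). Here $s$ measures the smoothness of the actuator. Under explicit spectral conditions, neither term in the minimum can be improved (Theorem 2.5). The lower bounds concern the true error, so they limit every rigorous estimator, whatever its cost.

The bound in [8] combines the perturbation argument of [12] with the energy estimates of [6]. The later residual bounds for parabolic control problems in [2, 5] are also of first order. For elliptic problems, [1] shows that the residuals are equivalent to the *sum* of the state, adjoint and control errors. Two-sided bounds for the control error alone are given in [9], but they require the full order gradient. Higher orders for finite elements follow from duality and the approximation properties of those spaces, see e.g. [7]. We also use duality, but we assume no approximation property. We recover one from the residual by deconvolution, using the time invariance that underlies impulse sampling [6, 8], and extend it beyond $T$ by analytic continuation.

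The use of harmonic measure for analytic continuation is classical [10, 11]. In particular, Brown and Grabovsky [4] proved that completely monotone functions can be extrapolated from $[0,T]$ to $S>T$ with the sharp exponent $\frac2\pi\arcsin(T/S)$, which is the exponent we meet for $\rho=\infty$. It is also classical that sparse exponents make exponential sums more rigid [3]. We need a version of these facts that is sharp for each finite density, and we must realize the extremal functions as Galerkin residuals. We know of no earlier result that gives a superlinear order for all Galerkin spaces in this setting, or that identifies the best such order.

Section 1 states the problem and an error representation. Section 2 contains the upper and lower bounds. In Section 3 we evaluate them for a model problem and show that the restrictions on control and observation cannot be dropped. Section 4 concludes, and the lemmata on exponential sums are proved in the appendix.

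## 1. OPTIMAL CONTROL PROBLEM

### 1.1. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $Y$ be a closed subspace of $H^1(\Omega)$ containing $H^1_0(\Omega)$. We fix a symmetric, continuous and coercive bilinear form $a$ on $Y$ and set $\|v\|_Y^2=a(v,v)$. Any parameter of the problem is held fixed.

The associated operator $A$ has eigenvalues $0<\nu_1\le\nu_2\le\dots$, with $\nu_j\ge cj^{2/d}$, and $H$-orthonormal eigenfunctions $\varphi_j$. We assume that the density
$$\rho=\lim_{j\to\infty} j/\nu_j\in[0,\infty]$$
exists. For an actuator $b\in H$ we put $b_j=(b,\varphi_j)$ and define the step response
$$h(t)=\int_0^te^{-\tau A}b\,d\tau .$$
We write $\mathcal U=L^2(0,T)$, $L^2(X)=L^2(0,T;X)$ and $(f*g)(t)=\int_0^tf(t-\tau)g(\tau)\,d\tau$. Constants $c,C>0$ may depend on the data, but never on the reduced space.

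The solution of $z'+Az=g$, $z(0)=0$, satisfies
$$
\|z\|_{L^2(Y)}\le\|g\|_{L^2(Y')},\qquad \max_{[0,T]}\|z\|\le\|g\|_{L^2(Y')},\qquad \|z'\|_{L^2(H)}\le\|g\|_{L^2(H)}. \tag{1.1}
$$
The same estimates hold for Galerkin approximations and backward in time. For a smooth function $g$ on an interval $I$ with values in a Hilbert space, Taylor's formula and the equivalence of norms on polynomials give
$$
|I|^i\|g^{(i)}\|_{L^\infty(I)}\le C_k\big(|I|^{-1/2}\|g\|_{L^2(I)}+|I|^k\|g^{(k)}\|_{L^\infty(I)}\big),\qquad 0\le i<k. \tag{1.2}
$$

For quantities depending on a small number $\varepsilon$, we write $X\preceq X'$ if, for every $\eta>0$, we have $X\le C_\eta\varepsilon^{-\eta}X'$ for all small $\varepsilon$. Suppose that each derivative of $g=g_\varepsilon$ is $\preceq1$ uniformly on a fixed compact interval $I$. Applying (1.2) on subintervals of length $\varepsilon^\eta$, with $k$ large, shows that
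$$
\|g\|_{L^2(I)}\preceq\varepsilon^\alpha\quad\Longrightarrow\quad\|g^{(i)}\|_{L^\infty(I)}\preceq\varepsilon^\alpha\ \text{ for each } i\ge0. \tag{1.3}
$$

### 1.2. Problem Statement

Let $\lambda>0$, $y_d\in L^2(H)$, $u_d\in H^1(0,T)$, and let $-\infty\le u_a<u_b\le\infty$ be constants. We consider
$$
\min_{u_a\le u\le u_b} j(u)=\tfrac12\|y[u]-y_d\|^2_{L^2(H)}+\tfrac\lambda2\|u-u_d\|_{\mathcal U}^2. \tag{P}
$$
The state $y=y[u]$ and the adjoint $p=p[u]$ solve
$$y'+Ay=bu,\quad y(0)=0,\qquad -p'+Ap=y_d-y,\quad p(T)=0 .$$
Then $\nabla j(u)=\lambda(u-u_d)-(b,p[u])$, and the optimal solution $(y^*,p^*,u^*)$ is characterized by
$$
u^*=\mathrm{Proj}_{[u_a,u_b]}\big(u_d+\lambda^{-1}(b,p^*)\big). \tag{1.4}
$$
By (1.1), both $u^*$ and $\xi^*=\nabla j(u^*)$ belong to $H^1(0,T)$. We assume that $\xi^*$ has a zero in $[0,T)$ and denote the first one by $t_1$. Thus a constraint is strictly active on $[0,t_1)$, and $t_1=0$ in the unconstrained case.

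For $u\in H^1(0,T)$, integration by parts gives
$$
y[u]=h'*u=V_uh,\qquad V_ug:=u(0)g+u'*g. \tag{1.5}
$$
Convolution with $u'$ is quasinilpotent. Hence, if $u(0)\ne0$, the operator $V_u$ is boundedly invertible on $L^2(0,t;X)$ for every $t\le T$ and every Hilbert space $X$.

### 1.3. Reduced Order Approximation

Let $Y_N\subset Y$ be any finite-dimensional space. As in [8], it is used for both the state and the adjoint, and the control is not reduced. We denote the Galerkin counterparts of the objects above by $y_N[u]$, $p_N[u]$, $h_N$, $j_N$ and $(y_N^*,p_N^*,u_N^*)$. They satisfy the analogue of (1.4). The residuals
$$r^y[u]=bu-y_N[u]'-Ay_N[u],\qquad r^p[u]=y_d-y_N[u]+p_N[u]'-Ap_N[u]$$
vanish on $Y_N$. We define
$$R_N=\|r^y[u_N^*]\|_{L^2(Y')}+\|r^p[u_N^*]\|_{L^2(Y')}$$
and the gradient defect
$$\zeta_N[u]=\nabla j_N(u)-\nabla j(u)=(b,p[u]-p_N[u]).$$
The first lemma collects standard perturbation estimates, cf. [8, 9, 12].

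**Lemma 1.1.** *Let $v=u^*-u_N^*$.*

(a) *We have $\lambda\|v\|_{\mathcal U}^2\le(\zeta_N[u_N^*],v)_{\mathcal U}$ and $\lambda\|v\|_{\mathcal U}\le\|\zeta_N[u^*]\|_{\mathcal U}$.*

(b) *We have $\|v\|_{\mathcal U}+\|y^*-y_N^*\|_{L^2(Y)}+\max_{[0,T]}\|p^*-p_N^*\|\le CR_N$.*

(c) *If $0\le t_2<t_1$ and $R_N$ is small enough, then $v=0$ on $[0,t_2]$.*

(d) *If $u_a<u^*<u_b$ on $[t_2,T]$ and $R_N$ is small enough, then $\|\zeta_N[u^*]\|_{L^2(t_2,T)}\le C\|v\|_{\mathcal U}$.*

*Proof.* Optimality gives $(\nabla j(u^*),v)_{\mathcal U}\le0\le(\nabla j_N(u_N^*),v)_{\mathcal U}$. Both gradients are strongly monotone with constant $\lambda$, and (a) follows. By (1.1), the differences $y[u_N^*]-y_N^*$ and $p[u_N^*]-p_N^*$ are $\mathcal O(R_N)$ in the norms of (b). Part (a) then bounds $v$, and another use of (1.1) proves (b).

By (b), the arguments of the projection in (1.4) and in its reduced version differ by $\mathcal O(R_N)$, uniformly in time. In case (c), the exact argument keeps a positive distance from $[u_a,u_b]$ on $[0,t_2]$, so the two projections agree there. In case (d), both projections act as the identity on $[t_2,T]$. On that interval $\lambda v=\zeta_N[u^*]+(b,p_N[u^*]-p_N^*)$, and the last term has norm at most $C\|v\|_{\mathcal U}$. $\square$

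**Lemma 1.2.** *For $u,v\in\mathcal U$,*
$$
(\zeta_N[u],v)_{\mathcal U}=\int_0^T\langle r^p[u],h'*v\rangle\,dt-\int_0^T\langle r^y[u],Wv\rangle\,dt, \tag{1.6}
$$
*where $Wv$ solves $-z'+Az=y[v]$, $z(T)=0$, and is given by*
$$
(Wv)(t)=\frac12\int_0^T\big[h(2T-t-\tau)-h(|t-\tau|)\big]v(\tau)\,d\tau. \tag{1.7}
$$

*Proof.* The error $e=y[u]-y_N[u]$ solves the forward equation with source $r^y[u]$. The error $p[u]-p_N[u]$ solves the backward equation with source $r^p[u]-e$. Testing the latter with $y[v]$ and the former with $Wv$ gives (1.6). By Duhamel's formula and Fubini's theorem,
$$(Wv)(t)=\int_0^Tv(\tau)\int_{\max(t,\tau)}^Te^{-(2t'-t-\tau)A}b\,dt'\,d\tau ,$$
which is (1.7). $\square$

The state involves $h$ only on $[0,T]$, whereas (1.7) involves $h$ up to time $2T$. This mismatch is the source of the second term in $\gamma$.

## 2. THE ORDER OF THE CONTROL ERROR

We first state two results on exponential sums. The upper bound follows in Section 2.2 and the lower bounds in Section 2.3.

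### 2.1. Extrapolation of Exponential Sums

For $0<T<S$ and $0<\rho<\infty$ we define
$$\theta_\rho(T,S)=\frac2\pi\arcsin\frac{\tanh(T/2\rho)}{\tanh(S/2\rho)} .$$
We extend this continuously by $\theta_0=1$ and $\theta_\infty(T,S)=\frac2\pi\arcsin(T/S)$. Concavity of $\tanh$ gives $\theta_\rho\ge\theta_\infty$. In particular, $\theta_\rho(T,S)\ge1/3$ for $S\le2T$.

**Lemma 2.1.** *Fix $\delta>0$ and $0<T<S$. Let $g(t)=\sum_ja_je^{-\nu_jt}$ have coefficients in a Hilbert space that depend on $\varepsilon$ and satisfy $\sum_je^{\delta\nu_j}\|a_j\|\le C$. If $\|g\|_{L^2(0,T)}\preceq\varepsilon$, then $\|g\|_{L^2(0,S)}\preceq\varepsilon^{\theta_\rho(T,S)}$.*

We call a positive sequence $(\mu_k)$ *regular of density* $\rho'\in(0,\infty)$ if, for some $\beta\in(0,1)$,
$$\mu_k=k/\rho'+\mathcal O(k^\beta),\qquad \mu_{k+1}-\mu_k\ge ck^{-C}.$$

**Lemma 2.2.** *Let $(\mu_k)$ be regular of density $\rho'$, and let $\theta_{\rho'}(T,S)<\vartheta<1$. For small $\varepsilon$ there is a real sum $f_0(t)=\sum_{k\le n}a_ke^{-\mu_kt}$ with $n=\mathcal O(\log(1/\varepsilon))$ and*
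$$\sum_k|a_k|\preceq1,\qquad\|f_0\|_{L^2(0,T)}\preceq\varepsilon,\qquad\|f_0\|_{L^2(T,S)}\succeq\varepsilon^\vartheta .$$

Both lemmata are proved in Appendix A.

### 2.2. Upper Bound for Arbitrary Spaces

From now on we abbreviate
$$\theta=\theta_\rho(T,2T-t_1),\qquad\sigma(s)=\frac{1+2s}{2+2s}.$$

**Theorem 2.3.** *In the setting of Section 1, let $b\in\operatorname{dom}(A^s)$ for some $s\ge0$, and assume $u^*(0)\neq0$. Put $\gamma=1+\min\{\sigma(s),\theta\}\ge4/3$. For every $\eta>0$ there is a constant $C$ such that*
$$\|u^*-u_N^*\|_{\mathcal U}\le CR_N^{\gamma-\eta}$$
*for every finite-dimensional space $Y_N\subset Y$ with $R_N\le1$.*

*Proof.* By Lemma 1.1(b) we may assume that $\varepsilon:=R_N$ is positive and small. Let $\Pi$ be the $Y$-orthogonal projection onto $Y_N$, and put $w=(I-\Pi)h$. By (1.5), $V_{u^*}w=(I-\Pi)y^*$. Lemma 1.1(b) and the invertibility of $V_{u^*}$ give
$$\|w\|_{L^2(Y)}\le C\varepsilon. \tag{2.1}$$

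*Step 1: the derivative of $w$.* For $k\ge1$ we have
$$\|h^{(k)}(t)\|_Y=\|A^{k-1/2}e^{-tA}b\|\le C_kt^{1/2-k}\|b\|.$$
We apply (1.2) to $w$ on $[t-t\varepsilon^{\eta'},t]$, with $\eta'>0$ arbitrarily small and $k$ large. This yields
$$\|w'(t)\|_Y\preceq\varepsilon t^{-3/2},\qquad\text{uniformly for }0<t\le T. \tag{2.2}$$

For small times, set $t_0=\varepsilon^{1/(1+s)}$. Split $b=b^-+b^+$ into the modes with $\nu_j\le1/t_0$ and those with $\nu_j>1/t_0$, and split $h$ and $w$ accordingly. Since $\|b^+\|\le Ct_0^s$,
$$\|(w^+)'\|_{L^1(0,t_0;Y)}\le Ct_0^{s+1/2},\qquad\|w^+\|_{L^2(0,t_0;Y)}\le Ct_0^{s+1}=C\varepsilon .$$
Thus $\|w^-\|_{L^2(0,t_0;Y)}\le C\varepsilon$ by (2.1). Moreover, $\|(w^-)^{(k)}\|_Y\le Ct_0^{s+1/2-k}$ for $k\ge s+2$. Hence (1.2) on $[0,t_0]$ gives $\|(w^-)'\|_{L^1(0,t_0;Y)}\le Ct_0^{s+1/2}$.

We integrate (2.2) over $[t_0,T]$ and use $t_0^{s+1/2}=\varepsilon t_0^{-1/2}=\varepsilon^{\sigma(s)}$. Altogether,
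$$\|w'\|_{L^1(0,T;Y)}\preceq\varepsilon^{\sigma(s)}. \tag{2.3}$$

*Step 2: extrapolation.* Let $t_2=0$ if $t_1=0$, and otherwise fix $t_2\in(0,t_1)$. Put $S=2T-t_2$ and fix $\delta\in(0,T)$. The function $w'(\cdot+\delta)$ is an exponential sum with coefficients $b_je^{-\delta\nu_j}(I-\Pi)\varphi_j$, whose $Y$-norms are at most $\|b\|\nu_j^{1/2}e^{-\delta\nu_j}$. By (2.2), Lemma 2.1 applies with $\delta/2$, $T-\delta$ and $S-\delta$. It bounds $w'$ on $(\delta,S)$, and together with (2.1) we obtain
$$\|w\|_{L^1(0,S;Y)}\preceq\varepsilon^{\theta_\rho(T-\delta,S-\delta)}. \tag{2.4}$$

*Step 3: Galerkin orthogonality.* By Lemma 1.1(c), $v=u^*-u_N^*$ is supported in $[t_2,T]$. The residuals vanish on $Y_N$, so we may replace $h$ by $w$ when (1.7) is inserted in (1.6). Only values of $w$ on $[0,S]$ occur. Lemma 1.1(a) and Young's convolution inequality give
$$\lambda\|v\|_{\mathcal U}\le R_N\big(\|w'\|_{L^1(0,T;Y)}+\tfrac32\|w\|_{L^1(0,S;Y)}\big).$$
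We insert (2.3) and (2.4), and choose $\delta$ and $t_1-t_2$ small. $\square$

Without constraints, the time-continuous form of the bound [8, (2.16)] is
$$\Delta_N^{u,*}=\lambda^{-1}\|b\|_{Y'}\big(2\|r^p[u_N^*]\|_{L^2(Y')}^2+2\nu_1^{-2}\|r^y[u_N^*]\|_{L^2(Y')}^2\big)^{1/2}.$$
For $b\ne0$ this is equivalent to $R_N$. Under the assumptions of Theorem 2.3, its effectivity is therefore at least $cR_N^{-1/3+\eta}$ for $0<R_N\le1$. No sampling procedure can prevent this deterioration.

### 2.3. Lower Bounds

We show that the order cannot be raised even when the optimal control is prescribed. Fix $t_1\in[0,T)$ and any $\bar u\in H^1(0,T)$ such that
$$\bar u(0)\ne0,\qquad u_a<\bar u<u_b\ \text{ on }(t_1,T],\qquad \bar u=u_b\ \text{ on }[0,t_1]\text{ if }t_1>0 .$$
Given $y_d$, we set
$$u_d(t)=\bar u(t)-\lambda^{-1}(b,p[\bar u](t))+(t_1-t)_+ . \tag{2.5}$$
By (1.4) we have $u^*=\bar u$, and $\xi^*(t)=-\lambda(t_1-t)_+$ has its first zero at $t_1$.

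The first construction needs the actuator to excite sufficiently many modes.

**Assumption 2.4.** We have $\rho>0$. For every $\rho'\in(0,\rho)$, the eigenvalues contain a regular subsequence $(\nu_{j_k})$ of density $\rho'$ with $b_{j_k}\ne0$ and $|b_{j_k}|^{1/k}\to1$.

**Theorem 2.5.** *Let $\bar u$ be as above and let $u_d$ be given by* (2.5).

(a) *Let Assumption 2.4 hold, and take the time-independent target $y_d=\frac12y[\bar u](T)$. For every $\eta>0$ there is a sequence of finite-dimensional spaces $Y_N$ with $0<R_N\to0$ and*
$$\|u^*-u_N^*\|_{\mathcal U}\ge R_N^{1+\theta+\eta}.$$

(b) *Suppose that $\sum_{\nu_j\ge\Lambda}b_j^2\asymp\Lambda^{-2s}$ as $\Lambda\to\infty$ for some $s>0$, and take $y_d=b$. There is a sequence of finite-dimensional spaces $Y_N$ with $0<R_N\to0$ and*
$$\|u^*-u_N^*\|_{\mathcal U}\ge cR_N^{1+\sigma(s)}.$$

For (a) we remove a single direction $\psi$ from a spectral space. The step response is almost orthogonal to $\psi$ up to time $T$, but much less so afterwards. The target is chosen so that the optimal adjoint does not involve these later times.

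*Proof of (a).* Choose $t_2\in(t_1,T)$, $\rho'\in(0,\rho)$ and $\vartheta<1$ such that
$$\theta_{\rho'}(T,S)<\vartheta<\theta+\eta,\qquad S=2T-t_2 .$$
This is possible by continuity, since $\theta<1$.

*Step 1: the space.* Let $\mu_k=\nu_{j_k}$ be the subsequence from Assumption 2.4. Take $f_0$ from Lemma 2.2, let $f_1(t)=e^{-\mu_1t}$, and put $F_i(t)=\int_0^tf_i$. Define
$$\psi=Q\Big(\sum_{k\le n}\frac{a_k}{b_{j_k}}\varphi_{j_k}\pm\frac{\varepsilon}{b_{j_1}}\varphi_{j_1}\Big).$$
The sign will be fixed in Step 4, and $Q>0$ is determined by $\|\psi\|=1$. The bracket is nonzero for small $\varepsilon$ because $\|f_0\|_{L^2(T,S)}\succeq\varepsilon^\vartheta$. Since $n=\mathcal O(\log(1/\varepsilon))$, we have $Q\succeq1$ and $\|\psi\|_Y\preceq1$.

The function $F=(\psi,h)$ equals $Q(F_0\pm\varepsilon F_1)$. From $|F'|\le\|b\|$ we get $Q\varepsilon^\vartheta\preceq1$. With $\tilde\varepsilon=Q\varepsilon$ it follows that
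$$\|F\|_{H^1(0,T)}\preceq\tilde\varepsilon\preceq\varepsilon^{1-\vartheta}. \tag{2.6}$$
Write $g^{>J}$ for the part of $g$ in the modes $j>J$. Choose $J\ge j_n$ so large that $\|b^{>J}\|+\|y_d^{>J}\|\le\tilde\varepsilon^2$, and set
$$Y_N=\{v\in\operatorname{span}(\varphi_1,\dots,\varphi_J):(v,\psi)=0\}.$$

*Step 2: the residuals at $\bar u$.* Consider first $z'+Az=g$, $z(0)=0$, with any $g\in L^2(H)$. Let $z_N$ be the Galerkin solution and put $q=(z,\psi)$. The residual has the form $\ell\psi+g^{>J}$ with a scalar function $\ell$. The error $e=z-z^{>J}-z_N$ satisfies
$$e'+Ae=\ell\psi,\qquad e(0)=0,\qquad(e,\psi)=q. \tag{2.7}$$
Testing with $e-q\psi$, which is $H$-orthogonal to $\psi$, gives $\|e-q\psi\|_{L^2(Y)}\le\|\psi\|_Y\|q\|_{\mathcal U}$. Testing with $\psi$ gives $\ell=q'+a(e,\psi)$. Together with (1.1), this shows
$$\|\ell\|_{\mathcal U}+\|e\|_{L^2(Y)}\preceq\|q\|_{H^1(0,T)}\le C\|g\|_{L^2(H)}. \tag{2.8}$$
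The same estimate holds backward in time.

For the state equation with control $\bar u$ we have $q=V_{\bar u}F$ and $q'=V_{\bar u}F'$. By (2.6) and (2.8),
$$r^y[\bar u]=\ell_y\psi+b^{>J}\bar u,\qquad\|\ell_y\|_{\mathcal U}+\|y^*-y_N[\bar u]\|_{L^2(H)}\preceq\tilde\varepsilon .$$
The backward solution with the constant source $y_d=\frac12y^*(T)$ is
$$\frac12\int_0^T[h(2T-t-\tau)-h(T-\tau)]\bar u(\tau)\,d\tau .$$
When we subtract $W\bar u$, the arguments beyond $T$ cancel:
$$p^*(t)=\frac12\int_0^T\big[h(|t-\tau|)-h(T-\tau)\big]\bar u(\tau)\,d\tau .$$
Hence $\|(p^*,\psi)\|_{H^1(0,T)}\preceq\tilde\varepsilon$ by (2.6). We split the source of the reduced adjoint as $(y_d-y^*)+(y^*-y_N[\bar u])$. The first bound in (2.8) applies to the first part and the second bound to the second part. We obtain
$$r^p[\bar u]=\ell_p\psi+y_d^{>J},\qquad\|\ell_p\|_{\mathcal U}\preceq\tilde\varepsilon .$$

*Step 3: the gradient defect.* Write $F^T=F(T+\cdot)$, and likewise $F_i^T$. We insert the two residuals in (1.6). The tails $b^{>J}$ and $y_d^{>J}$ contribute $\mathcal O(\tilde\varepsilon^2)$. Each term that involves $F$ or $F'$ only on $[0,T]$ is $\preceq\tilde\varepsilon^2$. What remains is the part of (1.7) with $2T-t-\tau>T$. Thus
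$$\zeta_N[\bar u](T-\cdot)=-\tfrac12\,\ell_y*F^T+\omega,\qquad\|\omega\|_{\mathcal U}\preceq\tilde\varepsilon^2. \tag{2.9}$$

Since $|F^T|\le2T\|b\|$ on $[0,T]$, Lemma 1.1(a) gives $\|\bar u-u_N^*\|_{\mathcal U}\preceq\tilde\varepsilon$. Apply (2.8) with $g=b(u_N^*-\bar u)$, and then backward with $g$ equal to the difference of the reduced states. This shows that passing from $\bar u$ to $u_N^*$ changes the residuals by $\preceq\tilde\varepsilon$. Therefore
$$R_N\preceq\tilde\varepsilon\preceq\varepsilon^{1-\vartheta}. \tag{2.10}$$

*Step 4: the defect is large.* Let $I=(0,T-t_2)$ and $g_\psi(t)=(\psi,e^{-tA}\psi)\in(0,1]$. Duhamel's formula in (2.7) gives $g_\psi*\ell_y=V_{\bar u}F$. Convolving with $F^T$ and inverting $V_{\bar u}$ on $I$, we find
$$\|\ell_y*F^T\|_{L^2(I)}\ge c\|F*F^T\|_{L^2(I)}=cQ^2\|B_\pm\|_{L^2(I)}, \tag{2.11}$$
where $B_\pm=(F_0\pm\varepsilon F_1)*(F_0^T\pm\varepsilon F_1^T)$. We have
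$$B_+-B_-=2\varepsilon\,(G+F_0*F_1^T),\qquad G=F_1*F_0^T,\qquad\|F_0*F_1^T\|_{L^2(I)}\preceq\varepsilon .$$

All derivatives of $G$ are $\preceq1$ on $I$, and
$$G'''+\mu_1G''=f_0(T+\cdot).$$
Suppose that $\|G\|_{L^2(I)}\le\varepsilon^\alpha$ for some $\alpha>\vartheta$ along a sequence $\varepsilon\to0$. Then (1.3) would give $\|f_0\|_{L^2(T,S)}\preceq\varepsilon^\alpha$ along that sequence, contrary to Lemma 2.2. Hence $\|G\|_{L^2(I)}\succeq\varepsilon^\vartheta$.

We now choose the sign for which $\|B_\pm\|_{L^2(I)}$ is larger. This norm is $\succeq\varepsilon^{1+\vartheta}$. Since $\vartheta<1$, the remainder in (2.9) is negligible against (2.11). By (2.10), Lemma 1.1(d) applies, and with $Q\succeq1$ we conclude that
$$\|u^*-u_N^*\|_{\mathcal U}\succeq Q^2\varepsilon^{1+\vartheta}\succeq\tilde\varepsilon^{1+\vartheta}\succeq R_N^{1+\vartheta}.$$
The error is positive, so $R_N>0$ by Lemma 1.1(b). By (2.10), the loss hidden in $\succeq$ is an arbitrarily small power of $R_N$. The claim follows from $\vartheta<\theta+\eta$. $\square$

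*Proof of (b).* We use modal truncation with a static correction, a familiar device in structural dynamics. Let $b^+$ be the part of $b$ in the modes with $\nu_j\ge\Lambda$, let $v=A^{-1}b^+$, and set
$$Y_N=\operatorname{span}\{\varphi_j:\nu_j<\Lambda\}\oplus\operatorname{span}\{v\}.$$
By hypothesis there is $K>1$ such that
$$\sum_{\Lambda\le\nu_j<K\Lambda}b_j^2\ge c\Lambda^{-2s}\qquad\text{for all large }\Lambda. \tag{2.12}$$
Hence $m_k:=(b^+,A^{-k}b^+)\asymp\Lambda^{-k-2s}$ for $k=1,2,3$, and $\bar\nu:=m_1/m_2\in[\Lambda,C\Lambda]$.

*The residuals.* The low modes produce no residual. Write the remaining parts of $y_N^*$ and $p_N^*$ as $\alpha(t)v$ and $\beta(t)v$. Then
$$\alpha'+\bar\nu\alpha=\bar\nu u_N^*,\quad\alpha(0)=0,\qquad-\beta'+\bar\nu\beta=\bar\nu-\alpha,\quad\beta(T)=0,$$
and substitution gives
$$r^y[u_N^*]=(u_N^*-\alpha)(b^+-\bar\nu v),\qquad r^p[u_N^*]=(1-\beta)(b^+-\bar\nu v).$$
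The controls $u_N^*$ are bounded in $H^1(0,T)$, by $j_N(u_N^*)\le j_N(\bar u)\le C$, (1.1) and the projection formula. The two scalar equations therefore give $\|u_N^*-\alpha\|_{\mathcal U}+\|1-\beta\|_{\mathcal U}\le C\Lambda^{-1/2}$. Also $\|b^+-\bar\nu v\|_{Y'}\le m_1^{1/2}+\bar\nu m_3^{1/2}\le C\Lambda^{-1/2-s}$. Thus
$$R_N\le C\Lambda^{-1-s}. \tag{2.13}$$

*The error.* Consider
$$E(t)=(b,h(t)-h_N(t))=m_1e^{-\bar\nu t}-\sum_{\nu_j\ge\Lambda}\frac{b_j^2}{\nu_j}e^{-\nu_jt}.$$
It satisfies $|E(t)|\le m_1e^{-\Lambda t}$ and
$$-\int_0^\infty tE(t)\,dt=m_3-\frac{m_2^2}{m_1}=\frac1{2m_1}\sum_{\nu_i,\nu_j\ge\Lambda}\frac{b_i^2b_j^2}{\nu_i\nu_j}\Big(\frac1{\nu_i}-\frac1{\nu_j}\Big)^2\ge c\Lambda^{-3-2s}.$$
The last step uses (2.12) on $[\Lambda,K\Lambda)$ and on $[K^2\Lambda,K^3\Lambda)$. For a large fixed $M$, the integral over $t>M/\Lambda$ is at most half of this lower bound in modulus. The Cauchy–Schwarz inequality then gives $\|E\|_{L^2(0,M/\Lambda)}\ge c\Lambda^{-3/2-2s}$.

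Since $y_d=b$, we have $p[\bar u]=h(T-\cdot)-W\bar u$. The same formula holds for $p_N[\bar u]$ with $h_N$ in place of $h$. Consequently
$$|\zeta_N[\bar u](t)-E(T-t)|\le C\|E\|_{L^1(0,\infty)}\le C\Lambda^{-2-2s}.$$
Lemma 1.1(d), with any fixed $t_2\in(t_1,T)$, yields $\|u^*-u_N^*\|_{\mathcal U}\ge c\Lambda^{-3/2-2s}$ for large $\Lambda$. In particular $R_N>0$. The claim follows from (2.13), because $(1+s)(1+\sigma(s))=3/2+2s$. $\square$

## 3. A MODEL PROBLEM

### 3.1. A Heater in a Box

For $d\in\{1,2,3\}$ let $\Omega=\prod_{i\le d}(0,l_i)$ with $l_i=2^{-(i-1)/6}$. We take $Y=H^1_0(\Omega)$ and $a(v,w)=\kappa\int_\Omega\nabla v\cdot\nabla w$ with $\kappa>0$. The actuator $b$ is the characteristic function of the heater $\prod_{i\le d}(0,l_i/\sqrt2)$. The irrational lengths ensure that all eigenvalues are simple and all modes are excited.

**Corollary 3.1.** *For this model define*
$$
\gamma_1=\frac85,\qquad
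\gamma_2=\min\Big\{\frac85,\ 1+\frac2\pi\arcsin\frac{\tanh(2\pi\kappa T/|\Omega|)}{\tanh(2\pi\kappa(2T-t_1)/|\Omega|)}\Big\},
$$
$$
\gamma_3=\min\Big\{\frac85,\ 1+\frac2\pi\arcsin\frac T{2T-t_1}\Big\}.
$$
*For all data as in Section 1.2 with $u^*(0)\ne0$, and every $\gamma'<\gamma_d$, the estimate $\|u^*-u_N^*\|_{\mathcal U}\le CR_N^{\gamma'}$ holds uniformly over the spaces with $R_N\le1$. For every $\bar u$ as in Section 2.3 there are a time-independent $y_d$ and a $u_d$, with $u^*=\bar u$, for which this estimate fails for every $\gamma'>\gamma_d$.*

*Proof.* Indexed by $k\in\mathbb N^d$, the eigenvalues and the coefficients of $b$ are
$$\nu_k=\kappa\pi^2\sum_i2^{(i-1)/3}k_i^2,\qquad b_k=C\prod_ik_i^{-1}\sin^2\frac{\pi k_i}{2\sqrt2}.$$
For at least one of any two consecutive integers, the sine is bounded away from zero. Hence $\sum_{n\ge n_0}n^{-2}\sin^4(\pi n/2\sqrt2)\asymp1/n_0$. The product structure then gives $\sum_{\nu_k\ge\Lambda}b_k^2\asymp\Lambda^{-1/2}$. Thus Theorem 2.3 applies with every $s<1/4$, and Theorem 2.5(b) applies with $s=1/4$, where $1+\sigma(1/4)=8/5$.

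Counting lattice points shows that the number of eigenvalues below $\Lambda$ is $c_d\Lambda^{d/2}+\mathcal O(\Lambda^{(d-1)/2})$, with $c_2=|\Omega|/(4\pi\kappa)$. So $\rho=0$, $c_2$, $\infty$ for $d=1,2,3$. It remains to verify Assumption 2.4 for $d=2,3$.

Since $1/(2\sqrt2)$ is a quadratic irrational, $|\sin(\pi n/2\sqrt2)|\ge c/n$. Therefore $b_k\ge c\nu_k^{-C}$. Two eigenvalues below $\Lambda$ with different indices differ by $\kappa\pi^2x$, where $x\ne0$ lies in $\mathbb Z[2^{1/3}]$ and its two conjugates are $\mathcal O(\Lambda)$. The norm of $x$ is a nonzero integer, so $|x|\ge c\Lambda^{-2}$.

Let $0<\rho'<\rho$. By the counting formula, for each large integer $r$ we can select $\lfloor\rho'(r+1)^3\rfloor-\lfloor\rho'r^3\rfloor$ eigenvalues from $[r^3,(r+1)^3)$. The $n$-th selected eigenvalue is $n/\rho'+\mathcal O(n^{2/3})$. The preceding bounds show that this subsequence has the properties required in Assumption 2.4. We finish by applying the part of Theorem 2.5 that corresponds to the smaller term in $\gamma_d$. $\square$

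For $t_1=0$ we obtain $\gamma_3=4/3$, while $\gamma_2$ rises from $4/3$ to $8/5$ as $\kappa T/|\Omega|$ grows. For $d=2,3$ the order increases strictly with $t_1$ until it reaches $8/5$.

### 3.2. Two Controls or Local Observation

The test problem in [8] has three controls and observes only a subdomain. Either feature can destroy superlinear convergence.

**Proposition 3.2.** *Let $A$ be as in Section 3.1, and modify* (P) *in one of two ways:*

(i) *use two controls;*

(ii) *track the state in $L^2(D)$, where $D\subset\Omega$ and $0<|D|<|\Omega|$.*

*In each case there are actuators and data for an unconstrained problem with $u^*(0)\ne0$, and a sequence of spaces, such that $0<R_N\to0$ and $\|u^*-u_N^*\|\ge cR_N$.*

*Proof.* Let $g(t)=(1-e^{-\nu_1t})/\nu_1$, and let $z\not\equiv0$ solve $-z'+\nu_1z=g$, $z(T)=0$. We use $Y_N=\operatorname{span}\{\varphi_1+\varepsilon\varphi_k\}$ with some $k\ge2$. In both examples the reduced solution depends smoothly on $\varepsilon$ and is exact at $\varepsilon=0$. Hence $R_N=\mathcal O(\varepsilon)$, and it suffices to show that the error is at least $c\varepsilon$.

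(i) Take the actuators $\varphi_1$ and $\varphi_2$, with $k=2$, $y_d=0$ and $u_d=(1+z/\lambda,0)$. Then $u^*=(1,0)$ and $p^*=-z\varphi_1$. The second component of $u_N^*$ is $(\varphi_2,p_N^*)/\lambda=-\varepsilon z/\lambda+\mathcal O(\varepsilon^2)$.

(ii) Since $\chi_D\varphi_1$ is not a multiple of $\varphi_1$, there is $k\ge2$ with $c_0=(\varphi_1,\varphi_k)_{L^2(D)}\ne0$. Take $b=\varphi_1$, $y_d=g\varphi_1$ and $u_d=1$, so that $u^*=1$. Then $y_N[1]=g(\varphi_1+\varepsilon\varphi_k)+\mathcal O(\varepsilon^2)$, and so $\nabla j_N(1)=\varepsilon c_0z+\mathcal O(\varepsilon^2)$. The reduced Hessians are uniformly bounded, which gives the claim. $\square$

## 4. CONCLUSIONS

For a symmetric, fully observed parabolic problem with one control that starts at a nonzero value, the control error is superlinear in the residuals for every Galerkin space. The order is limited by the smoothness of the actuator and by the need to continue the step response from time $T$ to time $2T-t_1$. For the model problem we determined the best exponent exactly. It depends on the space dimension, and it can increase when a constraint is initially active, in qualitative agreement with the observations in [8]. In the full generality of [8], however, the first power of the residuals is already the best possible.

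Our results concern the problem that is continuous in space and time, and we make no claim for a fixed number of time steps. The constant in Theorem 2.3 has not been made explicit, so the theorem is not yet a computable estimator. Finally, the extremal spaces are constructed for the purpose. Whether spaces produced by POD/Greedy sampling achieve a higher order remains open.

## APPENDIX A. PROOFS

### A.1. Exchanging the Exponents

Both proofs rest on the following lemma, which lets us pass between two sequences of exponents with the same density.

**Lemma A.1.** *Let $(\mu_k)$ be regular of density $\rho'$, and let $(\alpha_k)$ be any positive sequence with $\alpha_k/k\to1/\rho'$. There are numbers $M_n=e^{o(n)}$ with the following property. For each sum $f=\sum_{k\le n}a_ke^{-\alpha_kt}$ with coefficients in a real Hilbert space, there is a sum $g=\sum_{k\le n}c_ke^{-\mu_kt}$ with coefficients in the same space such that*
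$$\sum_k\|c_k\|\le M_n\sum_k\|a_k\|,\qquad M_n^{-1}\|f\|_{L^2(0,t)}\le\|g\|_{L^2(0,t)}\le M_n\|f\|_{L^2(0,t)}\quad\text{for all }t>0 .$$

*Proof.* Define $g$ through its Laplace transform:
$$\hat g=\Phi\hat f,\qquad\Phi(z)=\prod_{i\le n}\frac{z+\alpha_i}{z+\mu_i}.$$
On $\operatorname{Re}z\ge0$, both $\Phi$ and $1/\Phi$ are holomorphic and bounded by $\prod_{i\le n}\max(\alpha_i/\mu_i,\mu_i/\alpha_i)=e^{o(n)}$. They therefore define causal operators on $L^2(0,\infty)$ with at most this norm. By causality the same bounds hold on $L^2(0,t)$.

Partial fractions give
$$c_k=\sum_{j\le n}a_j\frac{\prod_{i\ne j}(\alpha_i-\mu_k)}{\prod_{i\ne k}(\mu_i-\mu_k)}.$$
Let $d_n=1+\max_{i\le n}|\alpha_i-\mu_i|=o(n)$. Since $|\alpha_i-\mu_k|\le|\mu_i-\mu_k|+d_n$ and $d_n\ge1$, each quotient has modulus at most
$$d_n\prod_{i\ne k}\Big(1+\frac{d_n}{|\mu_i-\mu_k|}\Big).$$
By regularity there is $C_0$ such that $|\mu_i-\mu_k|\ge|i-k|/(2\rho')$ whenever $i,k\le n$ and $|i-k|>C_0n^\beta$. Using $\log(1+x)\le\sqrt x$, these indices contribute at most $\exp(\mathcal O(\sqrt{nd_n}))$. Each of the remaining $\mathcal O(n^\beta)$ factors is polynomially bounded in $n$ by the gap condition. The product is therefore $e^{o(n)}$, uniformly in $k$. $\square$

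We also use the two-constants theorem [10] in the following form. Let $G$ be holomorphic on $\operatorname{Re}z>0$ with $\|G\|\le M$, and let $\|G\|\le m\le M$ on $(0,x]$. Then
$$\|G(x')\|\le M\,(m/M)^{\frac2\pi\arcsin(x/x')},\qquad x'\ge x. \tag{A.1}$$
Indeed, $\frac2\pi\operatorname{Re}\arcsin(x/z)$ is the harmonic measure of the slit $(0,x]$ in the half-plane. The vector-valued case follows by taking inner products.

### A.2. Proof of Lemma 2.1

Let $\rho=\infty$. The function $g$ and each of its derivatives are uniformly bounded on $\operatorname{Re}t\ge0$. By (1.3), $\max_{[0,T]}\|g\|\preceq\varepsilon$, and (A.1) gives the claim.

Let $0<\rho<\infty$. Truncating $g$ after $n=\mathcal O(\log(1/\varepsilon))$ terms changes it by $\mathcal O(\varepsilon)$ on $[0,\infty)$. Lemma A.1 turns the truncated sum into $P(t)=\sum_{k\le n}c_ke^{-kt/\rho}$ with
$$\sum_k\|c_k\|\preceq1,\qquad\|P\|_{L^2(0,T)}\preceq\varepsilon .$$
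By (1.3), $\max_{[0,T]}\|P\|\preceq\varepsilon$. In the variable $z=\tanh(t/2\rho)$ we have $e^{-t/\rho}=(1-z)/(1+z)$. Thus $P$ is holomorphic and $\preceq1$ on $\operatorname{Re}z>0$. Now (A.1) gives $\max_{[0,S]}\|P\|\preceq\varepsilon^{\theta_\rho(T,S)}$, and the norm equivalence in Lemma A.1 transfers the bound to $g$.

Let $\rho=0$. For any $\rho'>0$, we add the exponents $k/\rho'$ with zero coefficients. The merged sequence has density $\rho'$, so the previous case applies. The claim follows because $\theta_{\rho'}(T,S)\to1$ as $\rho'\to0$. $\square$

### A.3. Proof of Lemma 2.2

Choose $\delta\in(0,S-T)$ with $\theta_{\rho'}(T+\delta,S)\le\vartheta$. Put $L=\log(1/\varepsilon)$, $x=\tanh((T+\delta)/2\rho')$ and
$$G(z)=\varepsilon\cosh\Big(\frac{2L}\pi\arccos\frac xz\Big),\qquad\operatorname{Re}z>0 .$$
The two boundary values of $\arccos$ on $[1,\infty)$ are imaginary and differ only in sign. Hence $G$ is holomorphic, real on the positive axis, and satisfies $|G|\le\varepsilon$ on $(0,x]$. Since $0\le\operatorname{Re}\arccos(x/z)<\pi/2$, we have $|G|\le1$ everywhere. For real $z>x$,
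$$G(z)\ge\tfrac12\varepsilon^{\frac2\pi\arcsin(x/z)}.$$

Expand $G=\sum_{k\ge0}g_kX^k$ in the variable $X=(1-z)/(1+z)$, which ranges over the unit disc. The coefficients are real and $|g_k|\le1$. For a suitable $n=\mathcal O(L)$, the sum
$$P(t)=\sum_{k=0}^{n-1}g_ke^{-k\delta/\rho'}e^{-(k+1)t/\rho'}$$
differs from $e^{-t/\rho'}G(\tanh((t+\delta)/2\rho'))$ by at most $\varepsilon$ for all $t\ge0$. Its coefficients have a bounded absolute sum. Moreover, $|P|\le2\varepsilon$ on $[0,T]$, and $P\ge c\varepsilon^\vartheta$ on $[S-\delta,S]$ for small $\varepsilon$.

Lemma A.1 with $\alpha_k=k/\rho'$ now gives a sum $f_0$ with exponents $\mu_k$ such that
$$\sum_k|a_k|\preceq1,\qquad\|f_0\|_{L^2(0,T)}\preceq\varepsilon,\qquad\|f_0\|_{L^2(0,S)}\succeq\varepsilon^\vartheta .$$
Since $\vartheta<1$, the last bound also holds on $(T,S)$. $\square$
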